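# Risk-Averse Inference-Time Diffusion Model Alignment from Rankings Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for steering a frozen diffusion model far from its base distribution rely on a numerically accurate value function. Tail-risk objectives make this requirement severe, because the value depends on an unknown Conditional Value-at-Risk (CVaR) threshold and on outcomes that the base model rarely produces. We show that it is enough to *rank* the partial samples at each denoising step, with mistakes allowed between samples of comparable value. From such rankings we solve the nonconvex, KL-regularized mean-CVaR problem globally to accuracy $\varepsilon$ with $\widetilde O(T\kappa B^2/\varepsilon^2)$ model calls. Here $T$ is the number of steps, $\kappa$ accounts for ranking errors and one-step changes of value, and $2^B$ bounds the density ratio of the target. We prove that this is optimal up to logarithmic factors. The method uses finitely many particles, allows unbounded costs, and returns a risk certificate that remains valid even if the rankings are wrong. It also applies, without any regression, when the exponentiated value lies near the span of known features. The main tool is a split-and-merge particle sampler whose variance bound does not grow with $T$.

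## 1 Introduction

Inference-time alignment changes how a pretrained diffusion model is sampled and leaves its weights untouched. Value-based decoding (SVDD) [1] and sequential Monte Carlo (SMC) steering [2] favor partial samples with a good *soft value*, which is a logarithmic transform of the expected exponentiated terminal cost. Liang and Yu [3] extended this approach to tail risk. They showed that the optimal sampler for a mean-CVaR objective is an exponential tilt indexed by a scalar threshold, and that the threshold solves a problem that can be nonconvex.

Their analysis also shows how expensive the value function is. It has to be regressed for each threshold, and its error enters their sampling bound multiplied by a factor exponential in the cost range and in the inverse tail probability. That bound concerns a quadratically regularized threshold, and it assumes bounded costs and infinitely many proposals per step. Their experiments mostly use conditional means, including one mean predictor reused across thresholds. Such a predictor can order partial samples correctly while being exponentially wrong as an estimate of the exponentiated value. More robust analyses of risk-neutral sampling [4, 5] do not cover this situation either, since they still need multiplicatively accurate values. We therefore ask:

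> *Is the order of the partial samples enough to control tail risk optimally, and how many model calls does this take?*

### 1.1 Our Contributions

**Alignment from rankings.** We give a sampler that only compares partial samples at the same noise level. It needs $\widetilde O(T\kappa B^2/\varepsilon^2)$ model calls to find a globally near-optimal threshold, and $\widetilde O(T\kappa B^2/\varepsilon)$ calls for each output (Theorem 3). Rejection sampling from the base model can need about $T2^B$ calls per output.

**A matching lower bound.** Every black-box algorithm needs $\Omega(T\kappa B^2/(\varepsilon^2\log\kappa))$ calls to find such a threshold, even if it backtracks or trains on its own samples (Theorem 4).

**A variance bound free of the horizon.** Our sampler arranges particles in binary trees and merges only siblings. As long as no particle carries much of the total value, the variance is small regardless of the number of steps (Theorem 1). The same bound handles other kinds of side information. Under the linear realizability assumption of [3], with bounded one-step changes of value, it removes both the regression and the exponential factor (Corollary 1).

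**An unconditional risk certificate.** The algorithm reports an upper bound on the objective of the sampler it actually runs. With high probability this bound holds whatever the quality of the rankings (Theorem 2).

### 1.2 Related Work

**CVaR-based generative alignment.** CVaR fine-tuning is studied in [6, 7], and the threshold reduction appears in [7, 3]. We adopt the objective of [3]. Our guarantee is for its unregularized global optimum, and it addresses the two extensions left open there: unbounded costs and finitely many particles.

**Sampling with imperfect values.** Rohatgi et al. [4], building on Sinclair and Jerrum [8], and Golowich et al. [5] tolerate multiplicative value errors, either uniformly or on average. See also [9]. Their bounds on total work are at least quadratic in the horizon. Our hypothesis is unchanged by any increasing transformation of the critic, chosen separately at each step. For uniform errors our work is nearly linear in $T$ at fixed $B$, although [4, 5] have better dependence on the sampling accuracy in that case. We take the outer rejection loop from [5].

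**Rare-event simulation.** Splitting and merging weighted particles goes back to the weighted ensemble method [10]. RESTART [11] and ticketed diffusion Monte Carlo [12] use a particle's ancestry to avoid needless variance at small step sizes, given a numerical importance function. Adaptive multilevel splitting [13] uses order statistics of a reaction coordinate that must be comparable across times. Weighting by inverse rank appears in [14], and the sensitivities that we use come from coreset theory [15]. To our knowledge, the variance bound and the resulting complexity for within-step rankings are new.

## 2 Background

### 2.1 Diffusion Samplers

The pretrained sampler is a Markov chain $x_{T+1}\to x_T\to\cdots\to x_0$ with kernels $\mu_t(x_{t-1}\mid x_t)$, where $x_{T+1}$ is a fixed dummy state. Its path law is $q$. A *model call* is one draw from one kernel. The kernels are arbitrary except in Proposition 1(d) and Corollary 1, so the results also cover discrete diffusions and autoregressive models.

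### 2.2 The Mean-CVaR Objective

Fix a real cost $c=c(x_0)$, a temperature $\alpha>0$, a risk level $\beta\in(0,1)$ and a weight $\lambda\in[0,1]$. For a path law $p$ with $\mathbb E_p|c|<\infty$, let
$$
J(p)=(1-\lambda)\mathbb E_p c+\lambda\,\mathrm{CVaR}_{\beta,p}[c]+\alpha\,\mathrm{KL}(p\|q),
$$
where $\mathrm{CVaR}_{\beta,p}[c]=\min_\eta\{\eta+\mathbb E_p(c-\eta)^+/(1-\beta)\}$ [16]. Define
$$
c_\eta=(1-\lambda)c+\lambda\Big(\eta+\frac{(c-\eta)^+}{1-\beta}\Big),\qquad g_\eta=e^{-c_\eta/\alpha},\qquad Z_\eta=\mathbb E_q\,g_\eta .
$$
Put $G(\eta)=-\alpha\ln Z_\eta$ and $p_\eta=g_\eta q/Z_\eta$. The adjusted cost $c_\eta$ is a nondecreasing function of $c$ with Lipschitz constant $L=1-\lambda+\lambda/(1-\beta)$.

As in [3], we assume $\mathbb E_q[(1+|c|)g_\eta]<\infty$ for all $\eta$. The definitions give
$$
J(p)=\min_\eta\{\mathbb E_p c_\eta+\alpha\,\mathrm{KL}(p\|q)\}=\min_\eta\{G(\eta)+\alpha\,\mathrm{KL}(p\|p_\eta)\}. \tag{1}
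$$
Thus $p_{\eta^*}$ minimizes $J$ whenever $\eta^*$ minimizes $G$, which is [3, Theorem 1].

For a given $\eta$, we call
$$
h_t(x)=\mathbb E_q[g_\eta\mid x_t=x]/Z_\eta
$$
the *value* of $x$, and take it to be finite. It is the exponentiated soft value, normalized so that $h_{T+1}=1$. It is also the ratio of the time-$t$ marginals of $p_\eta$ and $q$. Our algorithms never estimate it at intermediate times.

## 3 Inference-Time Sampling without Value Functions

### 3.1 Guides

Side information is described by a *guide*: for each $t\ge1$, a class $\mathcal F_t$ of nonnegative functions of $x_t$ that includes the nonnegative constants. We hope that some member resembles $h_t$, but we do not need to know which. For a weighted population $\gamma=\sum_i w_i\delta_{x_i}$, write $\gamma(f)=\sum_i w_if(x_i)$. The *sensitivity* of a particle $x$ is
$$
\psi(x)=\sup_{f\in\mathcal F_t}\frac{f(x)}{\gamma(f)},\qquad 0/0:=0 .
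$$
We use two guides. Each has a size parameter $S$, and $D$ denotes the maximum level in Algorithm 1.

- **Ranking.** Scores $s_t$ order the states, with smaller scores better. The class $\mathcal F_t$ consists of all nonnegative nonincreasing functions of $s_t$. Then $\psi(x)=1/\gamma(\{s_t\le s_t(x)\})$, which requires only sorting. We set $S=D+1$.
- **Features.** We are given $\phi_t(x)\in\mathbb R^F$, including a constant coordinate, and $\mathcal F_t=\{|\theta^\top\phi_t|:\theta\in\mathbb R^F\}$. Then $\psi(x)$ is the value of a linear program. We set $S=F$. A single numerical value estimate is the case $F=2$.

### 3.2 The Forest Sampler

The population is stored in a forest in which every internal node has two children. Each node has a *level* in $\{0,\dots,D\}$, one more than that of its parent. Roots may have any level. A leaf at level $j$ has weight $2^{-j}$ and either holds a partial path or is empty. The nonempty leaves form the population. There are five operations.

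- **Split:** give a leaf two children, each holding a copy of its path.
- **Merge:** delete two sibling leaves and give their parent the content of one of them, chosen by a fair coin.
- **Move:** extend the path in a leaf by one model call.
- **Cut:** transfer the content of a leaf to a new one-node tree at the same level, leaving the old leaf empty.
- **Lift:** give a one-node tree a parent and an empty sibling.

Cuts and lifts serve to keep the trees short.

**Algorithm 1 (Forest sampler).** The inputs are a guide and integers $N,D\ge1$. Set
$$
H=\min\{D,\;4\lceil\log_2(3NS(T+1))\rceil\}.
$$
Start with one leaf at level $0$ holding $x_{T+1}$. For $t=T+1,\dots,1$, perform the following round.

1. Let $\gamma_t$ be the current population, and compute its sensitivities. The *target* $d(x)$ of a particle is the least $d\in\{0,\dots,D\}$ with $2^d\ge N\psi(x)$, or $D$ if there is none. Targets stay attached to the paths during the round. Empty leaves have target $0$.
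2. While some leaf has level less than its target, split it. If it lies $H$ levels below its root, first cut it and then split the new node.
3. Repeat the following while possible. Merge two sibling leaves whose levels both exceed their targets. If a nonempty one-node tree has level exceeding its target, lift it and immediately merge. Discard empty one-node trees.
4. Move every nonempty leaf, independently.

Return the final population $\gamma_0$.

The algorithm does not use $c,\alpha,\beta,\lambda$ or $\eta$, so a single run serves all thresholds.

Call a nonnegative function $u$ of partial paths *harmonic* if it equals its expectation after one move. The value $h$ is an example. The *share* of a leaf is its weight times $u$, and empty leaves have share $0$.

**Theorem 1 (Size and variance of the forest sampler).** *For either guide, the following hold.*

*(a) For each $t$ and each nonnegative function $f$ of $x_{t:T+1}$, we have $\mathbb E\gamma_t(f)=\mathbb E_qf$.*

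*(b) Each round makes at most $3NS(H+1)$ model calls in expectation.*

*(c) Let $u$ be harmonic with $u(x_{T+1})\le1$, and let $0<b\le1/8$. Stop the run at a stopping time that is the start of a round or the end of the run. Suppose that, almost surely, every earlier merge and move produces a leaf of share at most $b$. Then the total share $Y$ at that time satisfies*
$$
\mathbb EY=u(x_{T+1}),\qquad \mathrm{Var}\,Y\le24\,b\,(D+1).
$$

The proof is in Appendix A. The usual analysis of SMC pays for resampling once per step. Part (c) pays once per *level*: a concave potential attached to level $j$ absorbs the variance of all operations at that level, however many there are. Merging only siblings is what makes this potential decrease in expectation.

## 4 Threshold Optimization

A run gives an unbiased estimate $\gamma_0(g_\eta)$ of every $Z_\eta$. The guide may be poor at most thresholds, so these estimates can have heavy tails. We therefore compare lower confidence bounds of the betting type [17]. Let $[\eta_-,\eta_+]$ be a search interval. Its length affects the number of model calls only logarithmically.

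**Algorithm 2 (Certified CVaR sampler).** Given $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, set
$$
\mathcal G=\Big\{\eta_-+\frac{i\alpha\varepsilon}4:\ 0\le i\le\Big\lceil\frac{4(\eta_+-\eta_-)}{\alpha\varepsilon}\Big\rceil\Big\},\qquad n=\Big\lceil\frac{32}{\varepsilon}\ln\frac{2|\mathcal G|}{\delta}\Big\rceil .
$$

1. *Search.* Run Algorithm 1 independently $n$ times, obtaining $\gamma_0^1,\dots,\gamma_0^n$. For $\eta\in\mathcal G$, let
$$
\Pi_\eta(z)=\prod_{i=1}^n\frac{1+\min\{\gamma_0^i(g_\eta)/z,\,2\}}2,\qquad \hat z_\eta=\sup\Big\{z>0:\Pi_\eta(z)\ge\frac{2|\mathcal G|}\delta\Big\},
$$
with $\sup\emptyset=0$. Choose $\hat\eta$ maximizing $\hat z_\eta$, and put $\hat z=\hat z_{\hat\eta}$. Report the certificate $\widehat G=-\alpha\ln\hat z$.
2. *Sampling, if $\hat z>0$.* Make fresh runs until one is accepted, accepting each with probability $\min\{1,\gamma_0(g_{\hat\eta})/(2\hat z)\}$. Output one of its paths with probability proportional to weight times $g_{\hat\eta}$.

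Let $\hat p$ be the law of an output, given the search stage.

**Theorem 2 (Unconditional certificate).** *For any guide and any $N,D$, the following holds with probability at least $1-\delta/2$. If $\widehat G<\infty$, then an output takes at most two runs in expectation, and*
$$
\frac{d\hat p}{dq}\le\frac{g_{\hat\eta}}{\hat z},\qquad J(\hat p)\le\widehat G,\qquad G(\hat\eta)\le\widehat G .
$$

The proof is in Appendix B. The density bound is well suited to tail risk, because it has no additive error. For every $y\ge0$ it gives
$$
\hat p(c>\hat\eta+y)\le q(c>\hat\eta+y)\,e^{(\widehat G-\hat\eta-Ly)/\alpha}.
$$
A total-variation bound, by contrast, gives no control of probabilities below its own error.

## 5 Theoretical Guarantees

We now give a condition on the guide under which the certificate is nearly optimal, and then show that the resulting complexity cannot be improved.

### 5.1 Accuracy of the Guide

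**Assumption 1** (at a threshold $\eta$, with parameters $\kappa,B\ge1$ and $\omega,\varepsilon_0\ge0$). There are $f_t\in\mathcal F_t$, unknown to the algorithm, such that:

(i) with probability at least $1-\varepsilon_0$ under $p_\eta$,
$$
h_{t-1}(x_{t-1})\le\min\{\kappa f_t(x_t),\,2^B\}\qquad\text{for all }t=1,\dots,T+1; \tag{2}
$$

(ii) $\sum_{t=1}^{T+1}\mathbb E_q\big(f_t(x_t)-h_t(x_t)-1\big)^+\le\omega$.

Part (i) limits underestimation along target paths, and part (ii) limits overestimation. If $h_0\le2^B$, then any guide satisfies the assumption with $f_t=1$, $\kappa=2^B$ and $\omega=0$. A useful guide makes $\kappa$ much smaller.

Call a ranking *$\kappa_0$-accurate* if, for all $t\ge1$,
$$
s_t(x')\le s_t(x)\quad\Longrightarrow\quad h_t(x)\le\kappa_0h_t(x').
$$
Such a ranking may order two states arbitrarily when their values are within a factor $\kappa_0$. Call features $\kappa_0$-accurate if $h_t/\kappa_0\le\theta_t^\top\phi_t\le h_t$ almost everywhere for some $\theta_t$.

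**Proposition 1 (Sufficient conditions).**

*(a) Suppose the guide is $\kappa_0$-accurate. Suppose also that, with $p_\eta$-probability at least $1-\varepsilon_0$, we have $h_{t-1}(x_{t-1})\le\min\{\kappa_1h_t(x_t),2^B\}$ for all $t$. Then Assumption 1 holds with $\kappa=\kappa_0\kappa_1$ and $\omega=0$.*

*(b) Suppose $s_t(x')\le s_t(x)$ implies that $c$ given $x_t=x'$ is stochastically no larger than $c+\Delta$ given $x_t=x$. Then the ranking is $e^{L\Delta/\alpha}$-accurate at every threshold.*

*(c) If $c\in[c_-,c_+]$, then this interval contains an optimal threshold, at which $h_t\le e^{(c_+-c_-)/\alpha}$. If $\lambda=1$, then $h_t\le1/q(c\le\eta)$ for any cost. In general,*
$$
p_\eta\Big(\max_th_t(x_t)>2^B\Big)\le\frac{\mathrm{KL}(p_\eta\|q)+1}{B\ln2}.
$$

*(d) Suppose each $\mu_t$ is Gaussian with covariance $\sigma_t^2I$ and $\ln h_{t-1}$ is $(a/\sigma_t)$-Lipschitz. Then, with $p_\eta$-probability at least $1-\varepsilon'$, all ratios $h_{t-1}(x_{t-1})/h_t(x_t)$ are at most*
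$$
\kappa_1=\exp\Big(2a^2+a\sqrt{2\ln((T+1)/\varepsilon')}\Big).
$$

*(e) Suppose $h_0\le2^B$, and some $f_t\in\mathcal F_t$ satisfy $\mathbb E_qf_t=1$ and $\mathbb E_{p_\eta}[h_{t-1}(x_{t-1})/f_t(x_t)]\le\chi$ for all $t$. Then Assumption 1 holds with $\kappa=(T+1)\chi/\varepsilon_0$ and $\omega=T+1$.*

The proof is in Appendix C. Part (b) explains when one mean predictor can be reused. If the conditional cost laws at each step are totally ordered by stochastic dominance and have finite means, then the conditional mean satisfies (b) with $\Delta=0$. It is then a perfect ranking for all $\alpha,\beta,\lambda,\eta$ at once.

Part (e) covers average-case errors, at a polynomial cost in $T$ and $1/\varepsilon$. Its moment condition follows from the action-coverage and $\chi^2$ conditions of [5]. We need it only after the best monotone recalibration of the critic at each step.

### 5.2 End-to-End Sampling Guarantees

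Below, $\widetilde O$ hides logarithmic factors in $T,\kappa,B,S,1/\varepsilon,1/\delta$ and $|\mathcal G|$.

**Theorem 3 (Global optimality).** *Suppose Assumption 1 holds at one threshold $\eta^\circ\in[\eta_-,\eta_+]$ with $\varepsilon_0=\varepsilon/160$. Choose $N,D$ so that*
$$
N\ge\frac{24\kappa(5+\omega/\varepsilon_0)(D+1)}{\varepsilon_0},\qquad D\ge B+\log_2N. \tag{3}
$$
*With probability at least $1-\delta$, the conclusions of Theorem 2 hold and $\widehat G\le G(\eta^\circ)+\alpha\varepsilon$. If $\eta^\circ$ minimizes $G$, then on this event*
$$
J(\hat p)\le\min_pJ(p)+\alpha\varepsilon,\qquad G(\hat\eta)\le\min_\eta G(\eta)+\alpha\varepsilon,\qquad \hat p\le e^{\varepsilon}p_{\hat\eta}.
$$
*For $\omega\le\varepsilon$ and the smallest admissible $N,D$, the expected numbers of model calls are:*

| Guide | Search stage | Each output |
|---|---|---|
| Ranking | $\widetilde O(T\kappa B^2/\varepsilon^2)$ | $\widetilde O(T\kappa B^2/\varepsilon)$ |
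| $F$ features | $\widetilde O(T\kappa FB/\varepsilon^2)$ | $\widetilde O(T\kappa FB/\varepsilon)$ |

*For larger $\omega$, replace $\kappa$ by $\kappa\omega/\varepsilon$ in these bounds.*

The proof is in Appendix D. The guide needs to be accurate only at an optimal threshold, and no convexity of $G$ is used. The dimension, the risk level and the range of the cost have no effect beyond their effect on Assumption 1 and the search interval. Since $H\le D$, the expected number of particles even stays bounded as $T\to\infty$ with the other parameters fixed.

**Corollary 1 (Linear realizability).** *Suppose $c\in[c_-,c_+]$ and the kernels are nondegenerate Gaussians. Assume, as in [3], that for all $\eta$ and $1\le t\le T$, the function $\mathbb E_q[g_\eta\mid x_t]$ is a linear function of $F$ known features, clipped to an interval containing the range of $g_\eta$. Suppose that, at an optimal threshold in $[c_-,c_+]$, all one-step value ratios are at most $\kappa_1$ with target probability at least $1-\varepsilon/160$. Then the guarantees of Theorem 3 hold after*
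$$
\widetilde O\Big(\frac{T\kappa_1F}{\varepsilon^2}\Big(1+\frac{c_+-c_-}{\alpha}\Big)\Big)
$$
*expected model calls, with no value regression.*

For comparison, the sampling bound in [3, Theorem 4] contains the factor $e^{L(c_+-c_-)/\alpha}$. The one-step condition here replaces their assumption that tilted transitions can be sampled exactly.

### 5.3 A Matching Lower Bound

A *black-box algorithm* may apply the next kernel to any state it has generated, in any order and any number of times. It observes the scores of these states and the costs of the terminal ones, and nothing else. Algorithm 2 with a ranking guide is of this kind.

**Theorem 4 (Lower bound).** *Let $\alpha=\lambda=1$ and $\beta=1/2$. Let $\kappa\ge10$, $B\ge4\log_2\kappa$, $T\ge B$ and $\varepsilon\le1/40$. Consider all instances with an optimal threshold in $[-B,0]$ at which the ranking satisfies Assumption 1 with $\omega=\varepsilon_0=0$. Suppose that on each of them a black-box algorithm returns $\hat\eta$ with $G(\hat\eta)\le\min G+\varepsilon$, with probability at least $2/3$. Then on some instance its expected number of model calls is*
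$$
\Omega\Big(\frac{T\kappa B^2}{\varepsilon^2\log\kappa}\Big).
$$

The proof is in Appendix E. The hard instances have order $B$ nearly tied local minima of $G$. Evaluating any one of them requires estimating a product of order $B/\log\kappa$ small probabilities.

## 6 Conclusions

Approximate rankings of partial samples suffice for globally optimal risk-averse alignment, and the black-box complexity of finding the threshold is $\widetilde\Theta(T\kappa B^2/\varepsilon^2)$. The case $\lambda=0$ of the upper bound gives a ranking-based guarantee for ordinary reward tilting.

Our results are theoretical, and we have not measured how accurate learned rankings are in practice. We also do not claim optimality for the cost per output after the search, or for the dependence on $T$ under average-case errors.

# Appendix

## A Proof of Theorem 1

Regard the run as a sequence of single operations, each selected using the past. A round multiplies the number of nonempty leaves by at most $2^D$. Every iteration of step 3 lowers the number of leaves or the level of a root. Hence the number of operations has a deterministic bound.

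### A.1 Unbiasedness

Splits, cuts and lifts leave the population measure unchanged. A merge preserves it in conditional expectation. A move preserves the conditional expectation of any harmonic function. The total share of a harmonic function is therefore a martingale.

Apply this to $\mathbb E_q[f\mid\text{partial path}]$ for bounded $f\ge0$, and use monotone convergence. This proves (a). Optional stopping gives the formula for $\mathbb EY$ in (c).

### A.2 Population size

We first show that
$$
\mathbb E\gamma_t(\min\{\psi,2^D\})\le S. \tag{4}
$$
For a ranking, the particles with $\psi>y$ form an initial segment in score order. Their total weight is $1/\psi$ of the last one, so it is less than $1/y$. Integrating over $y\in(0,2^D)$ gives
$$
\gamma_t(\min\{\psi,2^D\})\le\gamma_t(1)+D\ln2 ,
$$
and $\mathbb E\gamma_t(1)=1$.

For features, restrict the functions $\theta^\top\phi_t$ to the particles and give this space the norm $\gamma_t(|f|)$. By Auerbach's lemma, it has a basis of at most $F$ unit vectors $e_i$ in which every coefficient of $f$ is at most $\|f\|$ in absolute value. Thus $\psi\le\sum_i|e_i|$ and $\gamma_t(\psi)\le F$. This proves (4).

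The definition of the target gives $2^{d}\le1+2N\min\{\psi,2^D\}$. Hence
$$
\mathbb E\gamma_t(2^d)\le3NS. \tag{5}
$$

After step 2, every leaf has level at least its target, and step 3 preserves this property. Call a nonempty leaf *tight* if its level equals its target. When step 3 ends, every one-node tree is tight, and every pair of sibling leaves contains a tight leaf.

Each internal node has a pair of sibling leaves below it, so it is an ancestor of a tight leaf. A leaf has at most $H$ ancestors, and a tree has one more leaf than it has internal nodes. The number of leaves is therefore at most $H+1$ times the number of tight leaves.

Let $\gamma_t'$ be the population after step 3. Each tight leaf contributes $1$ to $\gamma_t'(2^d)$. Since targets are fixed during the round, $\mathbb E\gamma_t'(2^d)=\mathbb E\gamma_t(2^d)$. Now (5) proves (b).

We also record a bound on cuts. A leaf at level $j$ with target $d>j$ causes $2^{d-j}-1$ splits, and every cut is followed by a split. By (5),
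$$
\mathbb E[\text{number of cuts in the run}]\le3NS(T+1). \tag{6}
$$

### A.3 Variance

All sums below are over operations before the stopping time. During this period every share is at most $1$: this holds initially, splits halve shares, and merges and moves produce shares at most $b$. Let $A_{\rm cut}$ and $A_{\rm lift}$ be the expected sums of the shares of the leaves that are cut and lifted, respectively.

**Step 1: a potential for each level.** Identify a tree whose root has level $r$ with an interval of length $2^{-r}$, and its nodes with dyadic subintervals. Let $U$ equal the value of $u$ on the interval of each leaf, with $U=0$ on empty leaves. The share of a leaf is then the integral of $U$ over its interval.

For $j\ge r$, call the $2^{j-r}$ dyadic subintervals of length $2^{-j}$ the *$j$-blocks* of the tree, whether or not they are nodes. The tree has no $j$-blocks for $j<r$. Define
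$$
\zeta(y)=b^2-\big((b-y)^+\big)^2,\qquad \Phi_j=\sum_{j\text{-blocks }I}\zeta\Big(\int_IU\Big),\quad 0\le j\le D,
$$
where the sum ranges over the whole forest. On $[0,\infty)$, the function $\zeta$ is concave and nondecreasing, and $0\le\zeta(y)\le2by$. Initially $\Phi_j\le2b$ for every $j$.

A split does not change $U$, so it changes no $\Phi_j$. Discarding an empty tree has no effect either.

Consider a move or merge that produces a leaf at level $k$. Let $y$ and $y'$ be the integrals of $U$ over that leaf's interval before and after the operation. Given the past, $\mathbb Ey'=y$, and the total share changes by $y'-y$. The conditional expected changes of the potentials are as follows.

- For $j<k$, at most one block changes, and its increment has mean zero. By Jensen's inequality, $\mathbb E\Delta\Phi_j\le0$.
- For $j=k$, both $y'$ and $y=\mathbb Ey'$ lie in $[0,b]$, where $\zeta(y)=2by-y^2$. Hence $\mathbb E\Delta\Phi_k=-\mathbb E(y'-y)^2$.
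- For $j>k$ and a move, each affected block has a mean-zero increment, so $\mathbb E\Delta\Phi_j\le0$.
- For $j>k$ and a merge of siblings with values $u_1,u_2$, the affected blocks contribute $2^{j-k-1}[\zeta(2^{-j}u_1)+\zeta(2^{-j}u_2)]$ beforehand. Afterwards they contribute $2^{j-k}\zeta(2^{-j}u_i)$ with $i$ uniform on $\{1,2\}$. Hence $\mathbb E\Delta\Phi_j=0$.

Next consider a cut at level $k$. For $j\ge k$, it only relocates blocks and adds blocks of integral zero. For $j<k$, it removes mass from at most one block. So no $\Phi_j$ increases.

Finally, lifting a leaf of share $y$ creates one block of integral $y$ at the new root level, and otherwise only blocks of integral zero. It raises $\sum_j\Phi_j$ by at most $2by$.

The potentials are nonnegative and martingale increments are orthogonal. Summing over all operations gives
$$
\mathrm{Var}\,Y\le2b\,(D+1+A_{\rm lift}). \tag{7}
$$

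**Step 2: lifts are controlled by cuts.** Consider the sum over leaves of $yr$, where $y$ is the share of the leaf and $r$ is the level of its root. This sum starts at $0$ and is nonnegative. Splits, merges and moves preserve it in conditional expectation. A cut adds $Hy$, and a lift subtracts $y$. Therefore
$$
A_{\rm lift}\le HA_{\rm cut}. \tag{8}
$$
If $H=D$, no cut can occur, and (7) and (8) finish the proof. Otherwise $H\ge4$, and (6) bounds the expected number of cuts by $2^{H/4}$.

**Step 3: cuts carry little value.** Define
$$
\Theta=\sum_{\text{leaves}}w\,u\log_2\big(2^{-r}+1/u\big),
$$
where $w$ is the weight, $r$ is the root level, and terms with $u=0$ are zero. Initially $\Theta\le1$. At all times $\Theta$ is at least $-D$ times the total share, so its final expectation is at least $-D$.

The map $u\mapsto u\log_2(2^{-r}+1/u)$ is concave. Hence moves do not increase $\Theta$ in conditional expectation. Splits preserve $\Theta$, and merges preserve it in conditional expectation.

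A lifted leaf has share $y=2^{-r}u$. We have $y\le b/2$, because the merge that follows produces share $2y$ with probability $1/2$. The lift changes $\Theta$ by
$$
y\log_2\frac{1+2y}{1+y}\le\frac{y^2}{\ln2}\le by .
$$
A cut leaf has share $y=2^{-r-H}u$, and the cut changes $\Theta$ by
$$
y\log_2\frac{1+y}{1+2^Hy}\le0 .
$$
When $2^{-H/2}\le y\le1$, this change is at most $-y(H/2-1)\le-Hy/4$. The cuts with smaller share contribute at most $2^{-H/2}2^{H/4}=2^{-H/4}$ to $A_{\rm cut}$. It follows that
$$
-D\le1+bA_{\rm lift}-\frac H4\big(A_{\rm cut}-2^{-H/4}\big).
$$
Using (8), $b\le1/8$ and $H2^{-H/4}\le3$, we obtain
$$
A_{\rm lift}\le4(D+1)+\tfrac12A_{\rm lift}+3 .
$$
Thus $A_{\rm lift}\le8(D+1)+6\le11(D+1)$. Substituting into (7) proves (c). ∎

## B Proof of Theorem 2

For $\eta\in\mathcal G$, let $a_\eta(z)=\mathbb E\min\{\gamma_0(g_\eta)/z,2\}$. This function is continuous and nonincreasing, and it tends to $0$ as $z\to\infty$. Put $z_\eta=\inf\{z>0:a_\eta(z)\le1\}$.

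For $z>z_\eta$, independence gives $\mathbb E\Pi_\eta(z)\le1$. By Markov's inequality, the event $\{\Pi_\eta(z)\ge2|\mathcal G|/\delta\}$ has probability at most $\delta/(2|\mathcal G|)$. These events increase as $z\downarrow z_\eta$, and their union is $\{\hat z_\eta>z_\eta\}$. So, with probability at least $1-\delta/2$, we have $\hat z_\eta\le z_\eta$ for all $\eta\in\mathcal G$.

Fix such an outcome with $\hat z>0$. By continuity, $a_{\hat\eta}(\hat z)\ge1$. A fresh run is therefore accepted with probability $a_{\hat\eta}(\hat z)/2\ge1/2$.

For a set $E$ of paths, the probability that a run is accepted and outputs a path in $E$ is
$$
\mathbb E\Big[\gamma_0(g_{\hat\eta}\mathbf 1_E)\min\Big\{\frac1{\gamma_0(g_{\hat\eta})},\frac1{2\hat z}\Big\}\Big]\le\frac{\mathbb E_q[g_{\hat\eta}\mathbf 1_E]}{2\hat z},
$$
by Theorem 1(a). Dividing by the acceptance probability gives $d\hat p/dq\le g_{\hat\eta}/\hat z$.

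Integrating this bound shows that $\hat z\le Z_{\hat\eta}$, so $G(\hat\eta)\le\widehat G$. The bound also gives $\mathbb E_{\hat p}|c|<\infty$ and
$$
\alpha\,\mathrm{KL}(\hat p\|q)\le-\mathbb E_{\hat p}c_{\hat\eta}-\alpha\ln\hat z .
$$
By (1), $J(\hat p)\le\widehat G$. ∎

## C Proof of Proposition 1

(a) For a ranking, take $f_t(x)=\inf\{h_t(x'):s_t(x')\le s_t(x)\}$, which is a nonincreasing function of the score. For features, take $f_t=|\theta_t^\top\phi_t|$. In both cases $h_t/\kappa_0\le f_t\le h_t$ almost everywhere, which gives the claim.

(b) As a function of $c$, the weight $g_\eta$ is nonincreasing and satisfies $g_\eta(c+\Delta)\ge e^{-L\Delta/\alpha}g_\eta(c)$. Taking conditional expectations gives $h_t(x')\ge e^{-L\Delta/\alpha}h_t(x)$.

(c) For bounded costs, $G$ is continuous, nonincreasing below $c_-$ and nondecreasing above $c_+$. It therefore has a minimizer $\eta^*\in[c_-,c_+]$. Since $c_\eta\ge c$, we have $g_{\eta^*}\le e^{-c_-/\alpha}$. Also $Z_{\eta^*}\ge Z_{c_+}\ge e^{-c_+/\alpha}$.

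For $\lambda=1$, we have $g_\eta\le e^{-\eta/\alpha}$, with equality on $\{c\le\eta\}$. This gives the second claim.

For the third, stop the $q$-martingale $h_t(x_t)$ when it first exceeds $2^B$, or at $t=0$, and call its final value $X$. Then $p_\eta(\max_th_t>2^B)=\mathbb E_q[X\mathbf 1\{X>2^B\}]$. Convexity gives $\mathbb E_q[X\ln X]\le\mathrm{KL}(p_\eta\|q)$. The claim follows from $X\ln X\ge-1$.

(d) Given $x_t$, let $R=h_{t-1}(x_{t-1})/h_t(x_t)$. Under $\mu_t$, we have $\mathbb ER=1$ and hence $\mathbb E\ln R\le0$. Moreover, $\ln R$ is an $a$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb ER^k\le e^{k^2a^2/2}$ for $k\ge0$. For $y\ge a^2$, taking $k=y/a^2$ yields
$$
p_\eta(R>e^y\mid x_t)=\mathbb E[R\,\mathbf 1\{R>e^y\}]\le e^{-(k-1)y}\,\mathbb ER^k\le e^{y-y^2/(2a^2)} .
$$
At $y=\ln\kappa_1$, this is at most $\varepsilon'/(T+1)$. A union bound over $t$ finishes the proof.

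(e) Markov's inequality and a union bound give (2). Each term in Assumption 1(ii) is at most $\mathbb E_qf_t=1$. ∎

## D Proofs of Theorem 3 and Corollary 1

Throughout this appendix, $h_t$ refers to the threshold $\eta^\circ$. We first analyze one run.

**Lemma 1.** *Under the hypotheses of Theorem 3, a run of Algorithm 1 determines a random variable $Y\ge0$ such that*
$$
1-\varepsilon_0\le\mathbb EY\le1,\qquad \mathrm{Var}\,Y\le\varepsilon_0,\qquad \mathbb P(\gamma_0(h_0)<Y)\le4\varepsilon_0 .
$$

*Proof.* Let $E$ be the set of paths satisfying (2). Define harmonic functions
$$
u=\mathbb E_q[h_0(x_0)\mathbf 1_E\mid\text{partial path}],\qquad v=h-u\ge0 .
$$
Their initial values are $p_{\eta^\circ}(E)\ge1-\varepsilon_0$ and $1-p_{\eta^\circ}(E)\le\varepsilon_0$.

The number $u(x_{t-1:T+1})$ is at most $h_{t-1}(x_{t-1})$, and it vanishes if the $t$-th inequality in (2) fails. Averaging over $x_{t-1}$ as well, we get
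$$
\max\{u(x_{t-1:T+1}),\,u(x_{t:T+1})\}\le\min\{\kappa f_t(x_t),2^B\}. \tag{9}
$$

Set $A=5+\omega/\varepsilon_0$ and $b=\kappa A/N$. By (3), $24b(D+1)\le\varepsilon_0$, and in particular $b\le1/8$. Stop the run at the start of the first round $t$ in which $\gamma_t(f_t)>A$ or $\gamma_t(1)>2$. This stopping is used only in the analysis.

Consider a nonempty leaf produced by a merge or move in an earlier round $t$. Let $x$ be its time-$t$ state. Its weight is at most $2^{-d(x)}$, and there are two cases.

- Suppose $2^{d(x)}\ge N\psi(x)$. The definition of $\psi$ gives $f_t(x)\le A\psi(x)$, so by (9) the $u$-share is at most $b$. Since $\mathcal F_t$ contains the constants, $\psi(x)\ge1/2$. Hence the weight is at most $2/N\le b$.
- Otherwise $d(x)=D$. By (9) and (3), both the $u$-share and the weight are at most $2^{B-D}\le1/N\le b$.

Thus Theorem 1(c) applies both to $u$ and to the constant function $1$. Let $Y$ and $Y'$ be their total shares at the stopping time, or at the end if the run is not stopped. Both have mean at most $1$ and variance at most $\varepsilon_0$, and $\mathbb EY\ge1-\varepsilon_0$.

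Let $e_t=(f_t-h_t-1)^+$, so that $f_t\le u+v+1+e_t$. If the run is stopped, then one of the following occurs:
$$
Y>2,\qquad Y'>2,\qquad \max_t\gamma_t(v)>1,\qquad \sum_t\gamma_t(e_t)>\omega/\varepsilon_0 .
$$
Each has probability at most $\varepsilon_0$. For the first two, use Chebyshev's inequality. For the third, use the maximal inequality for the nonnegative martingale $\gamma_t(v)$. For the fourth, use Theorem 1(a) and Markov's inequality; if $\omega=0$, the sum vanishes almost surely.

If the run is not stopped, then $\gamma_0(h_0)\ge\gamma_0(u)=Y$. ∎

*Proof of Theorem 3.* Choose $\eta'\in\mathcal G$ with $\eta^\circ\le\eta'\le\eta^\circ+\alpha\varepsilon/4$. The slope of $c_\eta$ in $\eta$ is at most $\lambda\le1$, so $g_{\eta'}\ge e^{-\varepsilon/4}g_{\eta^\circ}$.

Put $z=e^{-\varepsilon}Z_{\eta^\circ}$ and $X=(1+\varepsilon/2)Y-1$, with $Y$ from Lemma 1. Except with probability $4\varepsilon_0$,
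$$
\gamma_0(g_{\eta'})/z\ge e^{3\varepsilon/4}\gamma_0(h_0)\ge1+X .
$$
Lemma 1 also gives
$$
\frac\varepsilon2-\frac32\varepsilon_0\le\mathbb EX\le\frac\varepsilon2,\qquad \mathbb EX^2\le\frac{\varepsilon^2}4+\frac94\varepsilon_0 .
$$

Let $\ell(y)=2/(1+\min\{y,2\})$ for $y\ge0$. This function is nonincreasing and at most $2$. It satisfies $\ell(1+x)\le1-x/2+x^2/2$ for all $x\ge-1$. Therefore
$$
\mathbb E\,\ell\big(\gamma_0(g_{\eta'})/z\big)\le1-\frac{\mathbb EX}2+\frac{\mathbb EX^2}2+8\varepsilon_0\le1-\frac\varepsilon8+10\varepsilon_0=1-\frac{\varepsilon}{16}.
$$
The variable $1/\Pi_{\eta'}(z)$ is a product of $n$ independent copies of $\ell(\gamma_0(g_{\eta'})/z)$. Markov's inequality gives
$$
\mathbb P\Big(\Pi_{\eta'}(z)<\frac{2|\mathcal G|}\delta\Big)\le\frac{2|\mathcal G|}\delta e^{-n\varepsilon/16}\le\frac\delta2 .
$$
Outside this event, $\hat z\ge z$, which means $\widehat G\le G(\eta^\circ)+\alpha\varepsilon$.

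Intersect with the event of Theorem 2. If $\eta^\circ$ is optimal, then (1) gives the bounds on $J(\hat p)$ and $G(\hat\eta)$. Moreover,
$$
d\hat p/dp_{\hat\eta}\le Z_{\hat\eta}/\hat z\le Z_{\eta^\circ}/z=e^\varepsilon .
$$

It remains to count model calls. With $\bar\kappa=\kappa(1+\omega/\varepsilon)$, condition (3) has a solution with
$$
D=O\big(B+\log(\bar\kappa/\varepsilon)\big),\qquad N=O(\bar\kappa D/\varepsilon).
$$
By Theorem 1(b), a run costs $O(T\bar\kappa SDH/\varepsilon)$ calls in expectation, and $H$ is logarithmic. The search makes $n=\widetilde O(1/\varepsilon)$ runs. By Theorem 2 and Wald's identity, an output costs at most twice the expected cost of a run. Substituting $S=D+1$ or $S=F$ gives the table. ∎

*Proof of Corollary 1.* For $t\ge1$, the law of $x_0$ given $x_t$ is equivalent to Lebesgue measure. If $g_\eta$ is almost everywhere constant, then so is $h_t$. Otherwise its conditional expectation lies strictly inside the clipping interval, so the clipping is inactive. In either case, the features together with a constant are $1$-accurate.

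Apply Proposition 1(a) and (c) with $B=\max\{1,(c_+-c_-)/(\alpha\ln2)\}$. Then apply Theorem 3 on the interval $[c_-,c_+]$. ∎

## E Proof of Theorem 4

**The instances.** Set
$$
k=\frac\kappa2,\quad m=\Big\lfloor\frac B2\Big\rfloor,\quad M=\Big\lfloor\frac B{2\log_2\kappa}\Big\rfloor,\quad \tau=\Big\lfloor\frac T{2M}\Big\rfloor,\quad \Delta=20\varepsilon,\quad \Delta'=(1+\Delta)^{1/M}-1 .
$$
Then $k\ge5$, $m\ge6$, $M\ge2$, $\tau\ge3$, $\Delta\le1/2$ and $\Delta'\le\Delta/M$. There is one instance for each $j^*\in\{2,\dots,m-1\}$.

The first $m-1$ steps select a branch in $\{1,\dots,m\}$. At step $i$, an undecided path selects branch $i$ with probability $2/3$ if $i=1$, and with probability $1/2$ otherwise. A path that declines at step $m-1$ is in branch $m$. Thus branch $j$ has probability $\frac23a_j2^{-j}$, where $a_1=a_m=2$ and all other $a_j$ equal $1$.

The last $M\tau$ steps form $M$ stages of length $\tau$, and the steps in between do nothing. In the first step of each stage, a living path draws a fresh hidden bit. The bit equals $1$ with probability
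$$
\theta=\frac1{k-1}\quad\text{in branches }j\ne j^*,\qquad \theta'=\frac{1+2\Delta'}{k-1}\le\frac12\quad\text{in branch }j^* .
$$
The last step of the stage is a test. The path survives it surely if the bit is $1$, and with probability $1/k$ otherwise. A stage is therefore survived with probability $2/k$, or $(1+\Delta')2/k$ in branch $j^*$. Dead paths stay dead.

A survivor of all stages in branch $j$ has cost $y_j=-j\ln2$. A dead path has a fixed cost $C>0$ with $e^{-C}\le\Delta k^{-M}/100$. The score of a living state is minus the smallest branch index still possible. Dead states have score $0$.

**A near-optimal threshold identifies $j^*$.** For our parameters, $g_\eta=e^{-c}e^{-|c-\eta|}$. Let $W=\frac23(2/k)^M\ge k^{-M}$. Then
$$
\frac{Z_\eta}W=\sum_{j=1}^ma_je^{-|\eta-y_j|}+\Delta e^{-|\eta-y_{j^*}|}+r(\eta),\qquad 0\le r(\eta)\le\frac\Delta{100},
$$
where $r$ is the contribution of the dead paths.

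The first sum equals $3$ at every $y_j$. It is convex between consecutive $y_j$ and decays outside their range, so it is at most $3$ everywhere. Hence $Z_\eta/W\ge3+\Delta$ at $\eta=y_{j^*}$, while $Z_\eta/W\le3+0.72\Delta$ whenever $|\eta-y_{j^*}|\ge\frac12\ln2$. The logarithm of the ratio of these bounds is at least $0.28\Delta/(3+\Delta)>\varepsilon$.

Every $\varepsilon$-optimal threshold is thus closer to $y_{j^*}$ than to any other $y_j$. Also, $Z_\eta$ is convex on each side of $y_{j^*}$ up to distance $\frac12\ln2$. So $\eta^*=y_{j^*}\in[-B,0]$ is optimal.

**Assumption 1 holds at $\eta^*$.** Write $Z=Z_{\eta^*}$. On a survivor of branch $j$, the function $g_{\eta^*}$ equals $\Gamma_j=2^{j-|j-j^*|}$, which is nondecreasing in $j$. On a dead path it equals $\Gamma_0=e^{-2C}2^{-j^*}\le k^{-M}\Gamma_1$. In particular, $h_t\le2^mk^M\le2^B$.

On undecided and dead states, put $f_t=h_t$. On a living state in branch $j$ whose next test is the $i$-th, put
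$$
f_t=\frac{\Gamma_j}{Z}\cdot\frac1k\Big(\frac2k\Big)^{M-i}.
$$
Such a state survives to the end with probability at least $k^{-1}(2/k)^{M-i}$. Hence $f_t\le h_t$ everywhere, and $\omega=0$.

At a fixed time, the displayed expression is nondecreasing in $j$ and at least $\Gamma_0/Z$. An undecided state can only enter branches with larger indices than the decided ones, so its value is at least $f_t$ of every decided state. Thus $f_t$ is a nonincreasing function of the score.

It remains to check (2). A successor of a dead state has the same value. A successor of an undecided state has value at most $3h_t$, since each transition has probability at least $1/3$. A successor of a living decided state has value at most
$$
\frac{(1+\Delta)\Gamma_j(2/k)^{M-i}+\Gamma_0}Z\le\Big(\frac{3k}2+1\Big)f_t\le\kappa f_t .
$$

**Counting calls.** Suppose the algorithm makes at most $Q$ calls in expectation on each instance. Stop it after $10Q$ calls. It still identifies $j^*$ with probability at least $2/3-1/10>1/2$.

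We help the algorithm by revealing each hidden bit when a test is first applied to a state carrying it. Until then, the bit has affected no observation. Revealing it takes at least $\tau$ calls within its stage, and distinct bits use disjoint calls. So at most $10Q/\tau$ bits are revealed. Given the revealed bits, the laws of all other observations do not depend on $j^*$.

Let $P_j$ be the law of the transcript when $j^*=j$, and let $P_0$ be its law when all branches use $\theta$. Let $n_j$ be the number of bits revealed in branch $j$. The chain rule gives
$$
\mathrm{KL}(P_0\|P_j)\le\mathbb E_0[n_j]\,\frac{(\theta'-\theta)^2}{\theta'(1-\theta')}\le\mathbb E_0[n_j]\,\frac{8\Delta'^2}{k-1}.
$$
Under $P_0$, the probabilities of the $m-2$ possible answers sum to at most $1$. Averaging over $j$ and applying Pinsker's and Jensen's inequalities, we obtain
$$
\frac12\le\frac1{m-2}+\sqrt{\frac{40\,Q\,\Delta'^2}{(m-2)\,\tau\,(k-1)}} .
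$$
Since $m\ge6$, $\tau\ge T/(4M)$ and $\Delta'\le20\varepsilon/M$, it follows that
$$
Q=\Omega\Big(\frac{TkmM}{\varepsilon^2}\Big)=\Omega\Big(\frac{T\kappa B^2}{\varepsilon^2\log\kappa}\Big).
$$
This proves Theorem 4. ∎
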